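# Implied Collisions: Percolation and the Testing Power of a Comparison Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A comparison graph holds at each vertex an independent sample from an unknown distribution on $[n]$, and each edge reveals whether its two samples are equal. Meir (ITCS 2021) gave conditions under which counting these collisions tests uniformity. Equality is transitive, however, so the answers also imply collisions between samples that were never compared. We ask whether implied collisions are worth as much as observed ones.

We show that they are. On every graph, any decision rule needs $\Omega(\epsilon^{-4})$ implied collisions in expectation to test uniformity at distance $\epsilon$. Conversely, $O(\epsilon^{-4})$ suffice, provided that no single value is credited with too large a share. The two counts are taken under uniform distributions whose domain sizes are within a constant factor of $n$. The power of a comparison graph is thus governed by site percolation on it.

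One consequence is a phase transition in the number of comparisons per sample. Maximum degree $(1/2-\eta)n$ forces $\Omega_\eta(\epsilon^{-4})$ samples. For large $n$, maximum degree $(1+\eta)n$ already allows the unconstrained optimum $O_\eta(\sqrt n/\epsilon^2)$, for every $\epsilon$.

## 1 Introduction

In uniformity testing, an algorithm receives samples from a distribution $P$ on $[n]$. It must tell the uniform distribution $U_n$ from any $P$ with $\|P-U_n\|_1\ge\epsilon$. This takes $\Theta(\sqrt n/\epsilon^2)$ samples [Pan08, VV17], and the collision count of Goldreich and Ron [GR00] attains the bound [DGPP16].

**Comparison graphs.** Under memory or communication constraints, only some pairs of samples can be compared. Meir [Mei21] recorded these pairs as the edges of a graph $G=(V,E)$. He proved that counting collisions along the edges works when $G$ has $\Omega(n/\epsilon^4)$ edges and few 2-paths. His edge condition asks for about $\epsilon^{-4}$ collisions under the uniform distribution.

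**Implied collisions.** If $X_u=X_v$ and $X_v=X_w$, the tester knows that $X_u=X_w$ without comparing them. A connected set of $s$ equal samples may contain only $s-1$ edges, yet it implies $\binom s2$ collisions. This suggests a question.

> Can the $\epsilon^{-4}$ collisions be implied ones? And is there anything beyond them that a tester could use?

Neither answer is immediate. Implied collisions are strongly dependent, and their number can be very sensitive to $P$. Failed comparisons also carry information, which no count of collisions records.

### 1.1 Examples of comparison graphs

Let $I_N(G)$ be the expected number of implied collisions when the samples are uniform on $N$ values.

**Disjoint cliques.** Every implied collision is an edge, so $I_N=|E|/N$. This includes the single clique and the perfect matching.

**The star.** With $D$ leaves, $I_N=D/N+\binom D2/N^2$. This is unbounded, but all the collisions concern one value. A sufficient condition must therefore limit the credit given to any one value.

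**Expanders.** Fix $n$ and a large enough degree $d$. In a good $d$-regular expander on $q$ vertices, a typical value occupies a connected set of size $\Omega(q)$. Our results show that this graph can test at distance $O(q^{-1/2})$. A $d$-regular union of cliques on $q$ vertices can test only at distance $\Omega(q^{-1/4})$. The two graphs have equal numbers of vertices, edges and 2-paths.

### 1.2 Models and Results

The tester sees the outcome of every comparison in $G$ and may apply any rule to these outcomes.

**Arbitrary graphs.** Theorem 5 says that $I_{n/2}(G)=\Omega(\epsilon^{-4})$ is necessary. It also says that $I_N(G)\ge C\epsilon^{-4}$, for some multiple $N$ of $8n$, is sufficient once each value's contribution is capped. It assumes nothing about degrees or expansion.

**Graphs without hubs.** For vertex-transitive graphs, and for graphs of degree $O(n)$, the cap can be removed (Corollary 10).

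**Bounded degree.** The maximum degree is the number of comparisons in which one sample may take part. Theorem 11 determines the optimal number of samples for degrees below $(1/2-\eta)n$ and, for large $n$, above $(1+\eta)n$. Between these ranges the exponent of $1/\epsilon$ drops from four to two.

Most of the work is in the sufficient condition. The tester treats each connected set of equal samples as the center of a star, with other samples as leaves. We show that on any graph these sets have enough usable leaves, even if each leaf may consult only $O(n)$ neighbors. That restriction controls the dependence between stars whose centers hold the same value without the tester knowing it.

### 1.3 Related Work

The closest work is [Mei21], whose criterion requires $\Omega(\epsilon^{-4})$ samples on graphs of degree $O(n)$. The bipartite tester of Diakonikolas, Gouleakis, Kane and Rao [DGKR19] and the batch tester of Canonne and Yang [CY24] use specific graphs with $\Omega(n/\epsilon^4)$ edges. Limit laws for the number of monochromatic edges in an arbitrary graph appear in [BDM17, Fan14]. Ferreira Pinto and Harms [FH23] study testing under random clustering of the domain, whereas our clusters consist of samples.

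Percolation bounds for reconstructing vertex labels are due to Abbe and Boix-Adserà [AB20] and Polyanskiy and Wu [PW20]. The latter treat equality observations on a random graph by swapping two values [PW20, Proposition 8]. Our necessary condition combines that device with Paninski's paired perturbation [Pan08]. Our statistic is a relative of the modified $\chi^2$ statistic [VV17]. We also use cluster exploration as in [AKN87] and sprinkling as in [AKS82]. Lemma 7 adapts Hutchcroft's tightness argument [Hut21] from bond to site percolation.

We are not aware of earlier work relating the testing power of a comparison graph to percolation.

## 2 Preliminaries

Graphs are finite and simple. Throughout,
$$n\ge2,\qquad 0<\epsilon\le1/2,\qquad k=\min\{n,1/\epsilon\}.$$
Constants are absolute unless a dependence is indicated. We call the sample $X_v$ the *color* of $v$.

**Definition 1.** A graph $G$ *supports $(n,\epsilon)$-testing* if some randomized rule, given $(\mathbf 1_{X_u=X_v})_{uv\in E}$ for independent $X_v\sim P$, accepts $P=U_n$ and rejects every $\epsilon$-far $P$, each with probability at least $3/4$.

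The *clusters* of $W\subseteq V$ are the components of $G[W]$. Put $S(W)=\sum_B\binom{|B|}2$, summed over the clusters. A *$p$-random* set contains each vertex independently with probability $p$. Its vertices are called *open*.

**Definition 2.** For real $N\ge1$, a cap $m>0$ and a $(1/N)$-random $\omega\subseteq V$, let
$$I_N(G)=N\,\mathbb E S(\omega),\qquad I_N^m(G)=N\,\mathbb E\min\{m,S(\omega)\}.$$

**Splitting.** Let $\nu$ be a multiple of $n$. A tester can attach independent uniform tags from $[\nu/n]$ to the samples, as in [DK16]. This simulates comparisons for a distribution on $[\nu]$ at the same distance from uniform.

**Far distributions.** For $P$ on $[\nu]$, write $\lambda_i=\nu P_i$ and $H=\{i:\lambda_i\ge1+\epsilon/4\}$. Let $h(\lambda)=(\lambda-1)^2$ for $\lambda\le3$, and $h(\lambda)=\lambda+1$ otherwise. If $P$ is $\epsilon$-far, then $\sum_i(\lambda_i-1)_+\ge\epsilon\nu/2$. Hence
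$$\sum_{i\in H}(\lambda_i-1)\ge\frac{\epsilon\nu}4,\qquad h(\lambda_i)\ge\frac\epsilon4(\lambda_i-1)\quad(i\in H).\tag{1}$$

### 2.1 Probabilistic tools

We use two standard facts about $p$-random sets. By Harris's inequality [Har60], an increasing function and a decreasing function have nonpositive covariance. By the BK inequality [BK85], an increasing event of probability $\beta$ has $j$ disjoint open witnesses with probability at most $\beta^j$.

Let $\phi\ge0$ be a function on connected vertex sets. Call it *superadditive* if $\phi(B)\ge\sum_j\phi(B_j)$ whenever the $B_j$ are disjoint connected subsets of $B$. For such a $\phi$ and a cap $m$, define
$$\Phi(W)=\sum_{B\text{ cluster of }W}\phi(B),\qquad F(W)=\min\{m,\Phi(W)\},\qquad \Psi(W)=\max\sum_j\min\{m,\phi(B_j)\}.\tag{2}$$
The maximum is over families of disjoint connected subsets of $W$. All three functions are increasing, and $F\le\Psi\le\Phi$.

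**Lemma 3.** If $W$ is $p$-random and $\beta=\Pr[\Phi(W)\ge m]\le1/2$, then $\mathbb E\Psi\le5\,\mathbb EF$.

*Proof.* If $\Psi\ge(2j-1)m$, greedily grouping an optimal family gives $j$ disjoint witnesses for $\Phi\ge m$. By BK,
$$\mathbb E(\Psi-m)_+\le2m\sum_{j\ge1}\beta^j\le4m\beta\le4\,\mathbb EF.$$
Finally, $\min\{m,\Psi\}=F$. ∎

**Lemma 4.** Label the vertices independently from a common distribution, and let $W_j$ be the set with label $j$. For any real functions $g_j$,
$$\operatorname{Var}\sum_jg_j(W_j)\le2\sum_j\operatorname{Var}g_j(W_j).$$

*Proof.* Let $p_j$ be the label probabilities. We may assume $0<p_j<1$. For a random label $J$ and reals $a_j$,
$$\operatorname{Var}a_J=\tfrac12\sum_{i\ne j}p_ip_j(a_i-a_j)^2\le2\sum_jp_j(1-p_j)a_j^2.$$
So the correlation matrix $\Sigma$ of the label indicators satisfies $\Sigma\preceq2\,\mathrm{Id}$. By the Schur product theorem, so does each entrywise power $\Sigma^{\circ\ell}$ with $\ell\ge1$.

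Expand $g_j$ in products of standardized indicators, with coefficients $\hat g_j(A)$ for $A\subseteq V$. The variance of the sum is $\sum_{A\ne\emptyset}\hat g(A)^{\mathsf T}\Sigma^{\circ|A|}\hat g(A)$. Parseval's identity finishes the proof. ∎

## 3 Results

**Theorem 5 (structural theorem).** There is a constant $C$ such that the following hold for every graph $G$.

1. Let $N$ be a multiple of $8n$ and let $\epsilon^{-4}/k\le m<\infty$. If $I_N^m(G)\ge Ckm$, then $G$ supports $(n,\epsilon)$-testing.
2. If $G$ supports $(n,\epsilon)$-testing, then $I_{n/2}^{m}(G)\ge\epsilon^{-4}/21$ for $m=\epsilon^{-4}$.

With the smallest $m$ allowed in part 1, both thresholds are $\Theta(\epsilon^{-4})$. Remark 16 shows that the factor $k$ is needed. Part 1 is proved in Section 4 and part 2 in Section 5.

The applications use three more statements, also proved in Section 4.

**Lemma 6.** There is a constant $C_1$ such that, for every multiple $\nu$ of $n$, every graph with maximum degree at most $8\nu$ and at least $C_1\nu\epsilon^{-4}$ edges supports $(n,\epsilon)$-testing.

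**Lemma 7.** Let $\omega$ be $p$-random. Let $\chi_z$ be the expected number of other vertices in the cluster of $z$, given that $z$ is open, and put $\chi=\max_z\chi_z$. If $\sqrt m\ge400(1+\chi)$, then
$$\mathbb E\min\{m,S(\omega)\}\ge\min\{m,\mathbb ES(\omega)\}/1600.$$

**Lemma 8.** For $\eta>0$ and $n\ge n_0(\eta)$, some graph with maximum degree at most $(1+\eta)n$ and $O_\eta(n+\sqrt n/\epsilon^2)$ vertices supports $(n,\epsilon)$-testing.

### 3.1 Arbitrary graphs

For small $\epsilon$, the theorem can be restated using one quantile. Let $Q(p)$ be the least integer with $\Pr[S(\omega)\le Q(p)]\ge2/3$ for a $p$-random $\omega$.

**Corollary 9.** There is a constant $L$ such that, for every $G$ and every $\epsilon\le1/n$,
$$Q\Big(\frac1{Ln}\Big)\ge\frac1{n\epsilon^4}\quad\Longrightarrow\quad G\text{ supports }(n,\epsilon)\text{-testing}\quad\Longrightarrow\quad Q\Big(\frac2n\Big)\ge\frac1{3n^4\epsilon^4}.$$

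*Proof.* Here $k=n$. Let $L\ge3C$ be a multiple of 8, and put $m=Q(1/(Ln))$. Then $I_{Ln}^m\ge Lnm/3$, which gives the first implication. For the second, Lemma 15 with $r=1$ gives $1/2\le1/3+(n\epsilon/2)^2\sqrt{Q(2/n)}$. ∎

This gives the expander example of Section 1.1, where $Q(1/(Ln))=\Omega(q^2)$ by the theorem of Krivelevich quoted in Section 4.5. The claim about cliques follows from Theorem 5(2).

### 3.2 Graphs without hubs

**Corollary 10.** For every $D\ge1$ there are $L$ and $C'$ with the following property. Put $N=Ln$, and let $G$ be vertex-transitive or have maximum degree at most $DN$. Then
$$I_N(G)\ge C'\epsilon^{-4}\quad\Longrightarrow\quad G\text{ supports }(n,\epsilon)\text{-testing}\quad\Longrightarrow\quad I_{n/2}(G)\ge\epsilon^{-4}/21.$$

*Proof.* Only the first implication needs proof. Write $I=I_N(G)$ and take $p=1/N$.

If $G$ is transitive, then $|V|\chi=2I$ and $\chi\le|V|/N$. So $\chi^2\le2I/N$.

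In the other case, the expected number of clusters of $\omega-z$ adjacent to $z$ is at most $D$. Cauchy–Schwarz and $|B|^2\le1+3\binom{|B|}2$ give $\chi^2\le D(D+3I/N)$.

Set $m=I/(1600Ck)$. Then
$$m\ge\frac{C'}{1600C}\cdot\frac{\epsilon^{-4}}k,\qquad m\ge\frac L{1600C}\cdot\frac IN.$$
Take $C'$ and $L$ large, with $8\mid L$. Then $m\ge\max\{\epsilon^{-4}/k,\ I/N\}$ and $\sqrt m\ge400(1+\chi)$. Lemma 7 gives $I_N^m\ge I/1600=Ckm$, so Theorem 5(1) applies. ∎

### 3.3 Bounded degree

Let $q(n,\epsilon,\Delta)$ be the least number of vertices in a graph of maximum degree at most $\Delta$ that supports $(n,\epsilon)$-testing.

**Theorem 11.** Fix $\eta>0$.

1. If $1\le\Delta\le(1/2-\eta)n$, then $q(n,\epsilon,\Delta)=\Theta_\eta\big(\frac n{\Delta\epsilon^4}+\frac{\sqrt n}{\epsilon^2}\big)$.
2. If $\Delta\ge(1+\eta)n$ and $n\ge n_0(\eta)$, then $q(n,\epsilon,\Delta)=\Theta_\eta\big(\frac{\sqrt n}{\epsilon^2}\big)$.

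*Proof.* For part 1, put $p=2/n$. There are at most $|E|\Delta^{\ell-1}$ paths with $\ell$ edges, so
$$I_{n/2}\le\frac n2\sum_{\ell\ge1}|E|\Delta^{\ell-1}p^{\ell+1}\le\frac{|E|}{\eta n}.$$
Theorem 5(2) forces $|E|\ge\eta n/(21\epsilon^4)$. The lower bound follows from $|E|\le|V|\min\{\Delta,|V|\}$. For the upper bound, apply Lemma 6 to disjoint cliques of degree $\min\{\Delta,\lceil\sqrt n/\epsilon^2\rceil\}$. This construction works whenever $\Delta\le n$.

For part 2, the lower bound follows from $I_{n/2}\le|V|^2/n$. If $\sqrt n/\epsilon^2\le n$, the cliques above, with $\Delta=n$, attain it. Otherwise Lemma 8 does. ∎

## 4 Proof of the Structural Theorem

There are two testers. The first counts collisions on a subgraph of low degree. When no such subgraph has enough edges, the second uses clusters.

### 4.1 Proof of Lemma 6

Split the domain to $[\nu]$. Let $e$ be the number of edges and $Z$ the number of monochromatic edges. Reject if $Z\ge e(1+\epsilon^2/32)/\nu$. The variance formula of [Mei21] is
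$$\operatorname{Var}Z=e\big(\|P\|_2^2-\|P\|_2^4\big)+\sum_vd_v(d_v-1)\big(\|P\|_3^3-\|P\|_2^4\big),$$
where $d_v$ is the degree of $v$. In the uniform case the mean is $e/\nu$ and the variance is at most $e/\nu$. The error probability is then $O(1/C_1)$.

Let $P$ be far. For the analysis, split each color with $\lambda_i>6$ into equal parts of mass $\lambda_i'/\nu$, with $3\le\lambda_i'\le6$. For the other colors put $\lambda_i'=\lambda_i$. This gives a distribution $P'$ and a count $Z'\le Z$. By (1),
$$\alpha:=\nu\|P'\|_2^2-1=\frac1\nu\sum_i(\lambda_i\lambda_i'-2\lambda_i+1)\ge\frac1\nu\sum_ih(\lambda_i)\ge\frac{\epsilon^2}{16}.$$
Also,
$$\|P'\|_3^3-\|P'\|_2^4=\operatorname{Var}_{x\sim P'}P'_x\le\nu^{-3}\sum_i\lambda_i(\lambda_i'-1)^2\le25\alpha/\nu^2.$$
Since $\sum_vd_v^2\le16\nu e$, we get $\operatorname{Var}Z'\le e(1+401\alpha)/\nu$. The mean of $Z'$ exceeds the threshold by at least $e\alpha/(2\nu)$. Chebyshev's inequality again gives error $O(1/C_1)$. ∎

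### 4.2 The cluster tester

A *design* consists of a set $\Pi\subseteq V$ of *probes* and, for each probe $u$, a *list* $\Gamma(u)$ of neighbors of $u$ outside $\Pi$. Fix a multiple $\nu$ of $n$. For $B\subseteq V\setminus\Pi$, put
$$b_u(B)=|\Gamma(u)\cap B|,\qquad\phi(B)=\nu^{-2}\sum_{u\ne v}\min\{b_u(B),b_v(B)\}.$$
Sums over $u\ne v$ run over ordered pairs of probes. The function $\phi$ is superadditive, so (2) defines $\Phi$, $F$ and $\Psi$.

**Proposition 12.** For every $K\ge2$ there is $C_K\ge1$ with the following property. Take a design with lists of size at most $K\nu$, a cap $m\in(0,\infty]$, and $0<\theta\le1-1/K$. Let $W\subseteq V\setminus\Pi$ be $p$-random with $p=\theta(1+\epsilon/4)/\nu$, and put $f=\mathbb EF(W)$. Suppose that

1. $\nu f\ge C_K\epsilon^{-4}$ and $m\ge C_K\epsilon^{-2}$,
2. $\mathbb E\Psi(W)\le Kf$, and
3. $\operatorname{Var}F(W)\le\nu f^2/(1000k)$.

Then $G$ supports $(n,\epsilon)$-testing.

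*Proof.* Split the domain to $[\nu]$. Keep each non-probe independently with probability $\theta$, and discard the others. Let $W_i$ be the set of kept vertices of color $i$, and let $\mathcal W=(W_i)_i$. Put $\kappa(B)=\min\{1,m/\phi(B)\}$ and
$$A_{uv}(W_i)=\sum_{B\text{ cluster of }W_i}\kappa(B)\min\{b_u(B),b_v(B)\},$$
$$T=\sum_i\sum_{u\ne v}A_{uv}(W_i)\Big(\mathbf 1_{X_u=i}-\frac1\nu\Big)\Big(\mathbf 1_{X_v=i}-\frac1\nu\Big).$$
Let $t=\epsilon^2\nu f/64$, and let $\mathcal A$ be the event $\sum_i\Psi(W_i)\le10K\nu f$. The tester accepts exactly when $\mathcal A$ holds and $T<t$.

This rule uses only the comparisons. They reveal the clusters, and both statistics are sums over clusters. A probe appears in the term of a cluster only if it is adjacent to that cluster, so the tester knows whether their colors agree.

For the analysis, write $A^i_{uv}=A_{uv}(W_i)$ and define
$$M_i=\nu^{-2}\sum_{u\ne v}A^i_{uv},\qquad R_i=\nu^{-2}\sum_{u\ne v}b_u(W_i)A^i_{uv},\qquad R=\sum_iR_i,\qquad\mu=\sum_ih(\lambda_i)M_i.$$
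Since $M_i=\sum_B\min\{m,\phi(B)\}$, we have $F(W_i)\le M_i\le\Psi(W_i)$.

**Step 1: conditional moments.** Expand $T$, and multiply each term $A^i_{uv}\mathbf 1_{X_u=i}\mathbf 1_{X_v=i}$ by $\gamma_i=\min\{1,3/\lambda_i\}$. The result $T'$ is at most $T$, with equality when $P$ is uniform. We claim that
$$\mathbb E[T'\mid\mathcal W]=\mu,\qquad\operatorname{Var}(T'\mid\mathcal W)\le36R+92\mu\sqrt R.\tag{3}$$

Fix $i$. Put $\zeta_u=\mathbf 1_{X_u=i}-P_i$ and $r_u=\sum_{v\ne u}A^i_{uv}$. Color $i$ contributes
$$h(\lambda_i)M_i+\frac{2(\gamma_i\lambda_i-1)}\nu\sum_ur_u\zeta_u+\gamma_i\sum_{u\ne v}A^i_{uv}\zeta_u\zeta_v.$$
This gives the mean. The last two terms are uncorrelated. We have $(\gamma_i\lambda_i-1)^2\lambda_i\le4h(\lambda_i)$ and $A^i_{uv}\le b_u(W_i)$. So their total variance is at most
$$16h(\lambda_i)\nu^{-3}\sum_ur_u^2+18R_i.$$

For a cluster $B$ of $W_i$ and $j\ge1$, let $D=\{u:b_u(B)\ge j\}$. Let $\tilde A$ be the sum of $\kappa(B)\mathbf 1_D\mathbf 1_D^{\mathsf T}$ over the pairs $(B,j)$ with $|D|\ge2$. This matrix is positive semidefinite and agrees with $A^i$ off the diagonal. Its diagonal satisfies $\tilde A_{uu}\le\min\{r_u,b_u(W_i)\}$. Hence
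$$\sum_ur_u^2\le\|\tilde A\mathbf 1\|^2\le\|\tilde A\|_{\mathrm F}\,\mathbf 1^{\mathsf T}\tilde A\mathbf 1\le\nu\sqrt{2R_i}\cdot2\nu^2M_i.$$
The variance for color $i$ is therefore at most $46h(\lambda_i)M_i\sqrt{R_i}+18R_i$. Lemma 4, applied to the probes, proves (3).

**Step 2: controlling $R$.** Let $g(\mathcal W)\ge0$ be a function that cannot decrease when a vertex is discarded. We claim that
$$\mathbb E[gR_i]\le(1+2K^2\lambda_i)\,\mathbb E[gM_i].\tag{4}$$

We first prove the deterministic inequality
$$\sum_{x\in\Gamma(u)\cap W_i}A_{uv}(W_i-x)\ge\frac{b_u(W_i)-1}2A_{uv}(W_i).\tag{5}$$
Consider a cluster $B$ with $b=b_u(B)\ge1$ and $b'=b_v(B)\ge1$. Its contribution is unchanged for the $b_u(W_i)-b$ choices of $x$ outside $B$.

Take distinct $x,x'\in\Gamma(u)\cap B$ and $y\in\Gamma(v)\cap B$. The one of $x,x'$ that is nearer to $y$ in $B$ stays connected to $y$ when the other is removed. Thus
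$$\sum_{x\in\Gamma(u)\cap B}\ \sum_{B'\text{ cluster of }B-x}b_u(B')b_v(B')\ge\binom b2b'.$$
Each such $B'$ has $\kappa(B')\ge\kappa(B)$ and $\min\{b_u(B'),b_v(B')\}\ge b_u(B')b_v(B')/\max\{b,b'\}$. So the choices $x\in B$ together give at least $(b-1)/2$ times the contribution of $B$. Summing over $B$ proves (5).

A vertex $x$ lies in $W_i$ with probability $\theta\lambda_i/\nu$, and is discarded with probability $1-\theta\ge1/K$. Comparing these two states, and using the monotonicity of $g$, gives
$$\mathbb E\big[g\,\mathbf 1_{x\in W_i}A_{uv}(W_i-x)\big]\le\frac{K\lambda_i}\nu\,\mathbb E\big[g\,A_{uv}(W_i)\big].$$
Sum over the at most $K\nu$ vertices of $\Gamma(u)$ and use (5). This proves (4).

**Step 3: the uniform distribution.** Each $W_i$ is $(\theta/\nu)$-random, so $\mathbb E\sum_i\Psi(W_i)\le K\nu f$. Hence $\mathcal A$ fails with probability at most $1/10$.

Here $\mu=0$. By (3), and (4) with $g=1$, we get $\mathbb ET^2\le108K^3\nu f$. So $\Pr[T\ge t]=O(K^3/C_K)$.

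**Step 4: far distributions have a large mean.** Put $\mu_0=\sum_ih(\lambda_i)F(W_i)$, so that $\mu_0\le\mu$. For $i\in H$, let
$$\ell_i=\lfloor\lambda_i/(1+\epsilon/4)\rfloor,\qquad a_i=(\lambda_i-1)/\ell_i.$$
With further independent labels, choose $\ell_i$ disjoint subsets $W_{ij}\subseteq W_i$, each of them $p$-random. By (1) and the monotonicity of $F$,
$$\mu_0\ge\frac\epsilon4Y,\qquad\text{where }Y=\sum_{i\in H}a_i\sum_{j\le\ell_i}F(W_{ij}).$$

Let $\Lambda=\sum_{i\in H}\ell_ia_i\ge\epsilon\nu/4$, so that $\mathbb EY=\Lambda f$. We have $a_i\le3$. We also have $a_i\le\Lambda n/\nu$, since splitting made $\nu/n$ copies of every color. Together these give $a_i\le12k\Lambda/\nu$. By Lemma 4 and condition 3,
$$\operatorname{Var}Y\le\frac{24k\Lambda^2}\nu\operatorname{Var}F(W)\le0.024(\Lambda f)^2.$$
So with probability at least $9/10$ we have $Y\ge\Lambda f/2$, and hence $\mu_0\ge2t$.

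**Step 5: far distributions are rejected.** Let $g=\mathbf 1_{\mathcal A}\max\{2t,\mu_0\}^{-2}$. It is admissible in (4), because $F$ and $\Psi$ are increasing.

Suppose that $\mathcal A$ holds and $\mu_0\ge2t$, and put $y=\sqrt R/\mu$. Acceptance requires $T'<\mu/2$. By (3), its conditional probability is at most
$$\min\{1,144y^2+368y\}\le512y\le512\sqrt{gR}.$$
The total acceptance probability is thus at most $1/10+512\sqrt{\mathbb E[gR]}$.

On $\mathcal A$ we have $\sum_iM_i\le10K\nu f$. We also have $M_i\le(1+10K\nu f/m)F(W_i)$ there, since either $M_i=F(W_i)$ or $F(W_i)=m$. In (4), use the first bound for colors with $\lambda_i\le3$. Use the second for the other colors, which satisfy $1+2K^2\lambda_i\le2K^2h(\lambda_i)$. Since $g\mu_0\le1/(2t)$, condition 1 gives
$$\mathbb E[gR]\le\frac{70K^3\nu f}{4t^2}+\frac{K^2}t\Big(1+\frac{10K\nu f}m\Big)=O(K^3/C_K).$$
For large $C_K$, both error probabilities are below $1/4$. ∎

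### 4.3 Finding a design

Let $N=8\nu\ge1600$ and $p=1/N$, and let $\omega\subseteq V$ be $p$-random. For a cluster $B$, let $\bar B$ consist of $B$ and its neighbors. An *anchor* of $B$ is a vertex of $\bar B\setminus B$ with at most $4N$ neighbors outside $\bar B$. Anchors will serve as probes. Call $B$ *thin* if it has fewer than $N|B|/400$ anchors.

**Lemma 13.** Condition on a given vertex, or both ends of a given edge, being open. The probability that their cluster is thin and has exactly $j$ vertices is $O(e^{-cj})$, for a constant $c>0$.

*Proof.* Assume $j\ge4$, and explore the cluster. A vertex is *discovered* once it is known to be in the cluster or adjacent to it. Query the discovered vertices of unknown state one at a time. Call a query *fertile* if its vertex has more than $4N$ undiscovered neighbors at that time.

The type of a query depends only on the past. So we may read the answers to the two types from two independent Bernoulli$(p)$ sequences. Suppose that the cluster has $j$ vertices, and let $\tau$ be the number of queries.

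If $\tau<Nj/100$, then the first $\lfloor Nj/100\rfloor$ entries of the two sequences together contain at least $j-2\ge j/2$ successes. The expected number is at most $j/50$, so this has probability $e^{-\Omega(j)}$.

Suppose next that $\tau\ge Nj/100$ and that $s\ge\tau/2$ queries are fertile. Each fertile success discovers more than $4N$ vertices, all of which are later queried. So there are at most $\tau/(4N)\le ps/2$ fertile successes. Let $Y_s$ count the successes among the first $s$ entries of the fertile sequence. The martingale $2^{-Y_s}(1-p/2)^{-s}$ is at least $e^{0.15ps}$ when $Y_s\le ps/2$. By the maximal inequality, this occurs for some $s\ge Nj/200$ with probability $e^{-\Omega(j)}$.

In the remaining case, at least $Nj/200$ queries are not fertile. At most $j$ of them succeed, and the others find anchors. Since $Nj/200-j\ge Nj/400$, the cluster is not thin. ∎

**Lemma 14.** Let $G'$ be a maximal spanning subgraph of $G$ with maximum degree at most $N$. For every finite cap $m$ there is a design with lists of size at most $8N$ such that
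$$\mathbb E\min\{m,S(\omega)\}\le C_2\big(|E(G')|/N^2+\mathbb EF(W)\big).$$
Here $W\subseteq V\setminus\Pi$ is $4p$-random and $C_2$ is a constant.

*Proof.* Give each cluster of $\omega$ the weight $w(B)=\binom{|B|}2\min\{1,m/S(\omega)\}$. The weights sum to $\min\{m,S(\omega)\}$. We consider three kinds of clusters.

*Thin clusters.* By maximality, a cluster with at least two vertices contains an edge of $G'$ or a vertex of degree $N$ in $G'$. There are at most $2|E(G')|/N$ such vertices. So the expected number of open edges and open vertices of these kinds is at most $3|E(G')|/N^2$. By Lemma 13, thin clusters have expected total weight $O(|E(G')|/N^2)$.

*Crowded clusters.* Call an anchor of $B$ *crowded* if it has more than 16 open neighbors outside $\bar B$. Call $B$ crowded if more than half of its anchors are.

Condition on $B$ being a cluster. The vertices outside $\bar B$ are still open independently with probability $p$. By Markov's inequality, each anchor is crowded with probability at most $1/4$, and so $B$ is crowded with probability at most $1/2$. This event is increasing in the outside vertices, while $w(B)$ is decreasing. By Harris's inequality, crowded clusters carry at most half of the expected total weight.

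*Good clusters.* Call the remaining clusters good. Each has at least $N|B|/800\ge2$ uncrowded anchors, and such an anchor is adjacent to at most 17 clusters. Let $\mathcal P$ be the set of ordered pairs of distinct uncrowded anchors of a common good cluster. Then
$$|\mathcal P|\ge\frac1{34}\sum_{B\text{ good}}\Big(\frac{N|B|}{800}\Big)^2,\qquad\text{so}\qquad\sum_{B\text{ good}}w(B)=O\big(\min\{m,|\mathcal P|/\nu^2\}\big).\tag{6}$$

We now choose the design at random, jointly with $\omega$. Place each vertex independently in $\omega$, in a second set $\omega'$, or in $\Pi$, with probabilities $p$, $p$ and $1/2$. With the remaining probability it is in none of them. Independently, every vertex $u$ draws a uniform set $\Gamma_0(u)$ of $\min\{d_u,8N\}$ neighbors. Put $\Gamma(u)=\Gamma_0(u)\setminus\Pi$. Given the design, $W=\omega\cup\omega'$ is a $4p$-random subset of $V\setminus\Pi$.

Condition on $\omega$, and fix $(u,v)\in\mathcal P$ with a corresponding cluster $B$. Consider three events.

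- Both $u$ and $v$ are probes. This has probability at least $1/4$.
- Each of $\Gamma_0(u)$ and $\Gamma_0(v)$ meets $B$ or contains $2N$ vertices of $\bar B$. For $u$, this is certain if $d_u\le8N$. Otherwise fewer than half of its neighbors are outside $\bar B$, and Markov's inequality gives probability at least $1/3$. So the event has probability at least $1/9$, independently of the first.
- Both sets meet $B\cup(\bar B\cap\omega')$. Given the first two events, each set misses it with probability at most $(1-p)^N\le1/e$. So the conditional probability is at least $1-2/e>1/4$.

The set $B\cup(\bar B\cap\omega')$ is a connected subset of $W$. Hence, with probability at least $1/144$, the pair $(u,v)$ contributes at least $\nu^{-2}$ to $\Phi(W)$. The number of pairs of $\mathcal P$ that do so lies between $0$ and $|\mathcal P|$. By concavity of $x\mapsto\min\{m,x\}$,
$$\mathbb E[F(W)\mid\omega]\ge\tfrac1{144}\min\{m,|\mathcal P|/\nu^2\}.$$
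Together with (6) and the bounds for thin and crowded clusters, this proves the inequality on average over designs. Some design therefore satisfies it. ∎

### 4.4 Proof of Theorem 5(1)

Write $N=8\nu$. Since $I_N^m\le Nm$, the hypothesis gives $N\ge Ck$, so we may assume $N\ge1600$. Take $G'$ as in Lemma 14. If $|E(G')|\ge C_1\nu\epsilon^{-4}$, apply Lemma 6 to $G'$.

Otherwise $|E(G')|/N\le C_1km$. Set $K=64$ and apply Lemma 14 with the cap $m'=C_Km$. The resulting design satisfies
$$Ckm\le I_N^{m'}(G)\le C_2\big(C_1km+8\nu\,\mathbb EF(W)\big),$$
where $W$ has density $1/(2\nu)$. For large $C$, this gives $\nu\,\mathbb EF(W)\ge2000km'$. As $F\le m'$, it also gives $\nu\ge2000k$.

Lower the density continuously until $f=\mathbb EF(W)$ equals $1000km'/\nu$. The new density is $\theta(1+\epsilon/4)/\nu$ for some $0<\theta\le1/2$. We check the conditions of Proposition 12.

1. We have $km\ge\epsilon^{-4}$ and $m\ge\epsilon^{-3}$, which gives the first condition.
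2. Since $f\le m'/2$, we have $\Pr[\Phi\ge m']\le1/2$. Lemma 3 gives $\mathbb E\Psi\le5f$.
3. We have $\operatorname{Var}F\le m'f=\nu f^2/(1000k)$.

The lists have size at most $64\nu$, so the proposition applies. ∎

### 4.5 Proof of Lemma 8

We may assume that $\eta$ is small, and we put $\sigma=\eta/4$. We use the following result of Krivelevich [Kri16, Theorem 3]. For every small $\sigma>0$ there is $\delta>0$ with this property. Let a $d$-regular graph on $s$ vertices, with $d=o(s)$, have all nontrivial eigenvalues below $\delta d$ in absolute value. Then a $((1+\sigma)/d)$-random set has a cluster of size at least $\sigma s/d$, with probability $1-o(1)$.

Fix a large even $d=d(\eta)$. Such graphs exist for all large $s$ [Fri08].

Put $a=\lfloor(1+\eta)n/(d+1)\rfloor$. Replace each vertex of such a graph by a block of $a$ vertices, and join adjacent blocks completely. For each block, add $a$ probes joined to the whole block, which is their list. The maximum degree is $(d+1)a\le(1+\eta)n$.

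We apply Proposition 12 with $\nu=n$, $\theta=1-\sigma$, $K=1/\sigma$ and $m=\infty$. Then $F=\Psi=\Phi$, so condition 2 holds.

For large $d$ and $n\ge n_0(\eta)$, each block meets $W$ independently with probability at least $1-e^{-\theta a/n}\ge(1+\sigma)/d$. So for $s\ge s_0(\eta)$, with probability at least $1/2$ some cluster meets at least $\sigma s/d$ blocks. This gives $\mathbb E\Phi=\Omega_\eta(s^2)$. On the other hand,
$$\Phi(W)\le n^{-2}|\Pi|\sum_ub_u(W)\le s|W|,$$
so $\mathbb E\Phi^2=O(s^4)$. A disjoint union of $O_\eta(1)$ copies therefore satisfies condition 3.

Condition 1 holds for some $s=O_\eta(1+1/(\sqrt n\,\epsilon^2))$. The resulting graph has $O_\eta(ns)$ vertices. ∎

### 4.6 Proof of Lemma 7

Put $s=\sqrt m$ and $\beta=1/400$. If $\Pr[S\ge m/4]\ge\beta$, we are done, so assume otherwise. Let $\pi(y)$ be the probability that some cluster has at least $y$ vertices. Then $\pi(s)\le\Pr[S\ge m/4]<\beta$. We show that
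$$\pi(8y)\le3\beta\,\pi(y)\qquad(y\ge s).\tag{7}$$

Call a set *small* if it has fewer than $y$ vertices. For an open vertex $z$, let $D_z$ be the union of the small clusters of $\omega-z$ adjacent to $z$. For other $z$, let $D_z=\emptyset$.

By BK, two disjoint connected open sets of size at least $y$ exist with probability at most $\pi(y)^2$. Suppose that they do not exist, and that a cluster $B$ has at least $8y$ vertices. Let $z$ be a centroid of a spanning tree of $B$. Every branch at $z$ is small, since its complement in $B$ is connected and large.

Every component of $B-z$ is small as well. Otherwise, joining adjacent branches one at a time would give a connected set of size in $[y,2y)$ whose complement in $B$ is connected. Hence $|D_z|\ge4y$.

For a fixed open $z$, reveal the clusters of $\omega-z$ adjacent to $z$ one at a time. Stop when the small ones total at least $2y$ vertices, and thus fewer than $3y$. To reach $4y$, at least $y$ unrevealed vertices must be joined to $z$ through unrevealed vertices. This has conditional probability at most $\chi/y\le\beta$. Therefore
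$$\pi(8y)\le\pi(y)^2+\beta\sum_z\Pr[|D_z|\ge2y].$$

We claim that the connected sets $D_z\cup\{z\}$ with $|D_z|\ge2y$ are pairwise disjoint. Take two such vertices $z$ and $z'$. Suppose that $z'$ lies in a small cluster $B'\subseteq D_z$. Then the cluster of $z$ in $\omega-z'$ is not small, so $D_{z'}\subseteq B'$, a contradiction. Thus $D_z\cup\{z\}$ avoids $z'$ and lies in a cluster of $\omega-z'$ that is not small. This proves the claim.

By BK, the last sum is at most $\sum_{j\ge1}\pi(y)^j\le2\pi(y)$, and (7) follows.

Likewise, the expected number of clusters of size at least $y$ is at most $2\pi(y)$. So the clusters of size at least $s$ contribute to $\mathbb ES$ at most
$$\sum_{j\ge0}(8^{j+1}s)^2\pi(8^js)\le128m\,\pi(s)\le512\,\mathbb E\min\{m,S\}.$$
By Lemma 3 with $\phi(B)=\binom{|B|}2$, the other clusters contribute at most $5\,\mathbb E\min\{m,S\}$. ∎

## 5 Limitations of the Method

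### 5.1 Impossibility results

The following bound holds for every decision rule. In particular, it accounts for the information in failed comparisons.

**Lemma 15.** Let $1\le r\le n/2$ be an integer with $\delta=\epsilon n/(2r)\le1$. Color $G$ uniformly from $[n]$, and let $W_i$ be the set of vertices colored $2i-1$ or $2i$. If $G$ supports $(n,\epsilon)$-testing, then
$$\mathbb E\min\Big\{1,\ \delta^2\Big(\sum_{i\le r}S(W_i)\Big)^{1/2}\Big\}\ge\frac12.$$

*Proof.* For $i\le r$, let $P$ give mass $(1+\delta)/n$ to $2i-1$ and $(1-\delta)/n$ to $2i$. Give every other color mass $1/n$. Then $P$ is $\epsilon$-far from uniform.

Reveal $W_1,\dots,W_r$ and the colors of all other vertices. This information has the same law under $P$ and $U_n$. For each cluster of each $W_i$, reveal also its coloring up to a swap of the two colors. The outcomes of all comparisons are now determined.

Given the first part of the information, the clusters are independent. Encode the coloring of a cluster of size $j$ by signs $\xi_v$. The likelihood ratio of the unordered coloring is
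$$\tfrac12\prod_v(1+\delta\xi_v)+\tfrac12\prod_v(1-\delta\xi_v).$$
Its second moment under uniform signs is $\frac12(1+\delta^2)^j+\frac12(1-\delta^2)^j$. This equals 1 for $j=1$. For $j\ge2$ it is at most $\cosh(j\delta^2)\le\exp\big(2\delta^4\binom j2\big)$.

The conditional Kullback–Leibler divergence is therefore at most $2\delta^4\sum_iS(W_i)$. By Pinsker's inequality, the expectation in the statement bounds the total variation distance. A tester needs that distance to be at least $1/2$. ∎

*Proof of Theorem 5(2).* Take $r=\lfloor n/2\rfloor$, so that $\delta\le3\epsilon/2$. Each $W_i$ is $(2/n)$-random. By Lemma 15 and Jensen's inequality, with $m=\epsilon^{-4}$,
$$\frac14\le\mathbb E\min\Big\{1,\delta^4\sum_iS(W_i)\Big\}\le\frac n2\,\mathbb E\min\{1,\delta^4S(W_1)\}\le\frac{81}{16}\epsilon^4\,I^m_{n/2}(G).\qquad∎$$

**Remark 16.** The factor $k$ in Theorem 5(1) cannot be replaced by $o(k)$. Take $s<k/6$ disjoint stars and $r=\lceil\epsilon n/2\rceil$. Some center receives a perturbed color with probability at most $2rs/n\le3s/k<1/2$. Otherwise every $S(W_i)$ is zero. By Lemma 15, this graph does not support testing, however large the stars are. Yet for every $m$ and every $N\ge n$, large enough stars give $I_N^m\ge sm/2$.

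### 5.2 Discussion

The two sides of Theorem 5 differ in two ways. First, their percolation densities differ by a constant factor, which matters for graphs near criticality. In particular, Theorem 11 leaves open the degrees between $n/2$ and $n$. Second, their caps differ by a factor of $k$. Corollary 10 removes the second difference for graphs without hubs. For fixed $n$, it affects only constants on every graph.

The results concern information rather than running time. The design is found by averaging, and we have not given an efficient way to compute $\Psi$.

Meir conjectured that his threshold tester needs $\Omega(n/\epsilon^4)$ edges. The graphs of Lemma 8 have $O_\eta(n^{3/2}/\epsilon^2)$ edges when $\epsilon\le n^{-1/4}$, which is far fewer for small $\epsilon$. They do not contradict the conjecture, because the cluster tester uses the positions of the collisions as well as their number.
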